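# On-Policy Accuracy Suffices: Optimal Rates for Constrained Multi-Objective Average-Reward RL without Coverage or Transfer Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for reinforcement learning (RL) with function approximation usually require the approximator to be accurate away from the data on which it is fitted, or require that data to cover an optimal policy. We show that neither is needed for sample efficiency. We assume only that the advantage function of each stationary policy has a bounded linear fit with mean-square error $\varepsilon_{\rm on}$ *under that policy's own stationary distribution*. From one trajectory of a uniformly mixing MDP, our algorithm solves concave scalarized constrained problems with objective gap and constraint violation $\tilde{\mathcal O}(1/\sqrt T+\sqrt{\varepsilon_{\rm on}})$. The hidden factors are polynomial and do not depend on the number of states. Both exponents are optimal, and neither the mixing time nor $\varepsilon_{\rm on}$ has to be known. Learning becomes exponentially hard if the fit is assumed only for log-linear policies, or if the features may depend on the policy. Our guarantee is statistical: the algorithm solves non-convex problems, and we do not claim polynomial running time.

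## 1 Introduction

A controller for a network or a data center runs indefinitely, trades several goals against each other, and must respect operating limits. A standard model is an average-reward Markov decision process (MDP) in which one maximizes a concave utility $f(\mathbb J_r^\pi)$ subject to $g(\mathbb J_c^\pi)\ge0$. Large state spaces require function approximation, and the approximator is fitted to data generated by the policy being evaluated. The natural measure of its quality is therefore its *on-policy* error.

Existing global guarantees use other measures. Naskar, Ganesh and Aggarwal [1] obtain the rate $\tilde{\mathcal O}(1/\sqrt T)$ for this problem, up to approximation errors. They evaluate the compatible approximation error under an *optimal* policy, and they assume a uniformly non-degenerate Fisher matrix. It was later shown that these two assumptions, imposed at every parameter, already place every policy in the class within the error floor of the optimum [2]. Methods that explore deliberately need no conditioning assumption, but they ask for accuracy under a comparator [7] or at every state-action pair [11, 12]. This leaves a basic question (Table 1).

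> *Is it enough for the features to fit each policy on the states and actions that this policy itself visits?*

| Work | Setting | Where the fit must hold | Coverage condition | Concave, constrained | Poly. time |
|---|---|---|---|---|---|
| [6] | Discounted | Under a comparator | Relative condition number | ✗ | ✓ |
| [1] | Average | Under an optimal policy | Fisher non-degeneracy | ✓ | ✓ |
| [2] | Both | Under a comparator, one-sided | Exploratory conditioning | ✗ | ✓ |
| [9] | Average | Everywhere | Uniformly excited features | ✗ | ✓ |
| [11] | Episodic | Everywhere | None | ✗ | ✗ |
| **This work** | **Average** | **On-policy** | **None** | ✓ | ✗ |

*Table 1. The first three rows allow nonlinear policy classes and assume a good fit only within the class. The last three use fixed features and assume a good fit for every policy.*

There are three obstacles. (i) The fit for an optimal policy may be wrong on the states the learner has visited, so it cannot be tested against the data. (ii) A stationary policy that covers the data mixes past policies with unknown state-dependent weights, so it has no short description. (iii) The dynamics need not have low rank, so refuting one candidate need not refute any other. We overcome all three and answer the question positively.

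- **On-policy accuracy implies global optimality.** Theorem 1 gives objective gap and violation $\tilde{\mathcal O}(1/\sqrt T+\sqrt{\varepsilon_{\rm on}})$. It needs no transferred error, concentrability, Fisher non-degeneracy, state-value critic or simulator.
- **No cancellation and no tuning.** The bound controls the positive parts of the gap and the violation. It allows nonsmooth $f$ and $g$, and the algorithm knows neither the mixing time nor the approximation error.
- **The assumption is much weaker than realizability.** It can hold with exponentially small error in families whose optimal advantage functions have no low-dimensional linear approximation (Proposition 1).
- **Exponential lower bounds.** Both the quantifier over all policies and the use of fixed features are needed (Theorem 2).

## 2 Related works

**Compatible Function Approximation.** The on-policy compatible error goes back to [3, 4]. It suffices for local improvement. Global bounds multiply it by a distribution mismatch coefficient [5, 6], or replace it by an error measured under a comparator [1, 2, 6, 7]. Li and Yang [14] allow average rather than uniform misspecification. Their condition concerns Bellman backups or the model, and must hold under the distributions of all policies.

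**Linear Action Values for All Policies.** Average-reward guarantees under this assumption require the features to be excited by the policies that are run [8, 9]. Local simulator access removes the need for coverage [10]. With online access, Weisz, György and Szepesvári [11] proved polynomial sample complexity for layered episodic MDPs with uniformly small error. This is the closest earlier result. Mhammedi [12] obtained an oracle-efficient algorithm and listed the removal of layering as an open problem. Polynomial time is known for deterministic dynamics [13]. To our knowledge, no earlier result gives polynomial sample complexity from on-policy error alone.

**Concave and Constrained RL.** Tabular average-reward problems are treated in [15, 16], and concave utilities with linear function approximation in [17]. We follow the formulation of [1].

**Techniques.** Optimistic elimination by average Bellman errors is due to [18]. The observation that rewards dominated by the range of the action values inherit linearity is due to [11], and Lemma 1 is a stationary, on-policy analogue of it. We also use inverse-gap weighting [19, 20], the determinant argument for barycentric spanners [21], and a complexity penalty in the spirit of [22]. The central new step is the imitation lemma (Lemma 2).

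## 3 Problem setup

The MDP has finite state and action spaces $\mathcal S,\mathcal A$ and an unknown kernel $P$. It has rewards $r_1,\dots,r_M$ with values in $[0,1]$ and costs $c_1,\dots,c_N$ with values in $[-1,1]$. We stack them as $u=(u_1,\dots,u_D)$, where $D=M+N$. The learner follows one trajectory of length $T\ge2$ and observes $u(s_t,a_t)$ at each step.

Let $\Pi$ be the set of stationary randomized policies, and let $P_\pi$ be the state kernel of $\pi\in\Pi$. For a function $q$ on $\mathcal S\times\mathcal A$, write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$.

**Assumption 1 (Mixing).** There is an integer $\tau\ge1$ such that every $\pi\in\Pi$ has a stationary distribution $d^\pi$ with $\max_s\|P_\pi^\tau(s,\cdot)-d^\pi\|_{\rm TV}\le1/4$.

Put $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. For any reward $v:\mathcal S\times\mathcal A\to\mathbb R$, define the gain, bias and advantage
$$J_v^\pi=\mathbb E_{\nu^\pi}v,\qquad h_v^\pi=\sum_{t\ge0}\big(P_\pi^t\,v(\cdot,\pi)-J^\pi_v\big),\qquad A_v^\pi=v-J_v^\pi+Ph_v^\pi-h_v^\pi .$$
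The return vector $\mathbb J^\pi=(\mathbb J_r^\pi,\mathbb J_c^\pi)=(J^\pi_{u_m})_{m\le D}$ lies in $\mathcal V=[0,1]^M\times[-1,1]^N$. The goal is to attain
$$f^*=\max_{\pi\in\Pi}\{f(\mathbb J_r^\pi):g(\mathbb J_c^\pi)\ge0\}.$$

**Remark 1.** Mixing does not provide exploration, since a state can have probability exponentially small in $\tau$. A $\gamma$-discounted MDP is the special case that restarts with probability $1-\gamma$ at each step. There $\tau\le\lceil2/(1-\gamma)\rceil$, $d^\pi$ is the discounted occupancy, and $A^\pi_v$ is the discounted advantage.

**Assumption 2 (Scalarizations and Slater condition).** The functions $f$ and $g$ are concave and, after rescaling, $1$-Lipschitz in $\|\cdot\|_\infty$. For a known $\delta\in(0,1]$, some policy has $g(\mathbb J_c^\pi)\ge\delta$.

**Exact penalty.** We work with the concave, $1$-Lipschitz utility
$$U(V)=\tfrac\delta3f(V_r)-\tfrac23[-g(V_c)]_+,\qquad U^*=\max_{\pi\in\Pi} U(\mathbb J^\pi).$$
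By Lemma 8, every $\pi\in\Pi$ satisfies
$$\max\big\{\delta\,[f^*-f(\mathbb J_r^\pi)]_+,\ [-g(\mathbb J_c^\pi)]_+\big\}\le3\big(U^*-U(\mathbb J^\pi)\big).\tag{1}$$

## 4 Algorithm

The learner has features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, which it evaluates only at visited states. In each round it selects a policy together with a prediction of its return, and runs the policy until the prediction is refuted. Pseudocode is given in Appendix A.

**Policies.** For $\theta\in\mathbb R^d$, let
$$\pi_\theta(a|s)=\frac1{z_\theta(s)-\phi(s,a)^\top\theta},\tag{2}$$
where $z_\theta(s)>\max_a\phi(s,a)^\top\theta$ is the unique value for which the probabilities sum to one.

**Candidates.** A candidate consists of:

- a policy parameter $\theta$ with $\|\theta\|\le T^2$ and a predicted return $V\in\mathcal V$;
- a tolerance pair $(\alpha,\beta)$, where $1/\alpha$ and $\beta$ are powers of two in $[1,T]$;
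- critic weights $w_1,\dots,w_D\in\mathbb R^d$ of norm at most $\beta$.

Its margin after $\ell$ steps is $\Delta(\ell)=\alpha+\beta/\sqrt\ell$.

**Evaluation.** Round $k$ runs $\pi_k=\pi_{\theta_k}$ from the current state. After $\ell=1,2,4,\dots$ steps of the round, it forms
$$\hat{\mathbb J}_k=\frac1\ell\sum_tu(s_t,a_t),\qquad \hat\Phi_k(\theta)=\frac1\ell\sum_t\big[\phi(s_t,\pi_k)-\phi(s_t,\pi_\theta)\big].$$
The round is *completed* at the first such $\ell$ with $\|\hat{\mathbb J}_k-V_k\|_\infty>\Delta(\ell)$. Its statistics are then frozen, and $k$ is added to the class $\mathcal C(\alpha,\beta,\ell)$. Note that $\hat\Phi_k(\theta_k)=0$.

**Consistency tests.** Let $\kappa=60d^3$. A candidate with pair $(\alpha,\beta)$ is *consistent* if the following hold for every $\ell$ and $m$, with $\mathcal C=\mathcal C(\alpha,\beta,\ell)$ and $\zeta=\Delta(\ell)/\kappa$.

- *Bellman test:* $\big|V_m-\hat{\mathbb J}_{i,m}+\hat\Phi_i(\theta)^\top w_m\big|\le\zeta$ for all $i\in\mathcal C$.
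- *Rank test:* the matrix $\big(\hat\Phi_i(\theta_j)^\top w_m\big)_{i,j\in\mathcal C}$ is entrywise within $\zeta$ of a matrix of rank at most $d+2$.

**Selection.** Each round selects a consistent candidate maximizing
$$U(V)-\alpha-\beta^2/\sqrt T.\tag{3}$$

**Remark 2.** The algorithm uses only $\phi,f,g,\delta$ and $T$. Problem (3) is posed on a compact set whose description does not involve $|\mathcal S|$, but it is non-convex. The algorithm is not a policy-gradient method.

## 5 Main results

Let $\psi^\pi(s,a)=\phi(s,a)-\phi(s,\pi)$. For a log-linear policy $\pi\propto e^{\phi^\top\theta}$, this is the score $\nabla_\theta\ln\pi(a|s)$.

**Assumption 3 (On-policy approximation).** There are $B\ge1$ and $\varepsilon_{\rm on}\ge0$ such that, for every $\pi\in\Pi$ and $m\le D$,
$$\min_{\|w\|\le B}\ \mathbb E_{(s,a)\sim\nu^\pi}\Big[\big(A^\pi_{u_m}(s,a)-w^\top\psi^\pi(s,a)\big)^2\Big]\le\varepsilon_{\rm on}.\tag{4}$$

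**Remark 3 (*Relation to realizability*).** The same policy determines the target, the states and the actions in (4). If all action-value functions are uniformly within $\eta$ of linear functions with weights of norm at most $B$, then $\varepsilon_{\rm on}\le\eta^2$.

**Theorem 1 (*Global convergence and constraint violation*).** *Let Assumptions 1–3 hold, and let $\pi_{(t)}$ be the policy in force at time $t$. With probability at least $1-1/T$,*
$$\frac1T\sum_{t=1}^T\big[f^*-f(\mathbb J_r^{\pi_{(t)}})\big]_+\le\frac{\mathcal E_T}\delta,\qquad \frac1T\sum_{t=1}^T\big[-g(\mathbb J_c^{\pi_{(t)}})\big]_+\le\mathcal E_T,$$
*where*
$$\mathcal E_T=\tilde{\mathcal O}\left(\frac{Dd^7B^2\tau^2}{\sqrt T}+D^{3/2}d^{15/2}\big(|\mathcal A|+D^2\tau^4\big)\Big(\sqrt{\varepsilon_{\rm on}}+\frac1T\Big)\right).$$
*Here $\tilde{\mathcal O}$ hides only absolute constants and powers of $\log(TdDB\tau)$.*

**Remark 4 (*A single policy*).** Every summand is nonnegative. The stationary policy in force at a uniformly random time is therefore both nearly optimal and nearly feasible in expectation.

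**Remark 5 (*Optimal exponents*).** The term $1/\sqrt T$ is necessary already for two-armed bandits. The term $\sqrt{\varepsilon_{\rm on}}$ is necessary up to logarithms (Appendix G). We have not optimized the polynomial factors.

The next result shows that Assumption 3 does not reduce to realizability.

**Proposition 1 (*Separation from realizability*).** *For every $n\ge2$ and every nonempty finite set $\mathcal X$, there is a family of two-action MDPs with common features that satisfies Assumptions 1 and 3 with*
$$d=n+1,\qquad\tau=2n,\qquad B=n^2,\qquad\varepsilon_{\rm on}=16n^3e^{-2\sqrt n}.$$
*In each member, some policy spends at least a $1/(8n)$ fraction of its time in $\mathcal X\subset\mathcal S$. Any common feature map that approximates every member's optimal advantage function on $\mathcal X$ with error less than $n/32$ has dimension at least $|\mathcal X|$.*

Policy-gradient analyses usually impose their error bound only on a parametrized class, whose score features may also change with the parameter. Neither relaxation is possible in Theorem 1.

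**Theorem 2 (*Exponential lower bounds*).** *Let $n\ge2$ and $H=n+n^2$. There is a family of single-reward, two-action MDPs with $\tau=2H$ and optimal gain at least $1/4$ such that every algorithm has*
$$\mathbb E\Big[\frac1T\sum_{t}J_r^{\pi_{(t)}}\Big]\le(T+1)2^{-n}$$
*on some member. Nevertheless, both of the following hold with $B=H^2$ and features common to the family.*

*(a) For a fixed feature map of dimension $n^2$, every log-linear policy satisfies (4) with error $9H^4(3/4)^n$, and these policies come arbitrarily close to optimal.*

*(b) For known policy-dependent feature maps $\phi^\pi$ of dimension $H$, every $\pi\in\Pi$ has a fit with error at most $H2^{-n}$ at every state-action pair.*

## 6 Proof outline for Theorem 1

The proof has four steps, with details in the appendix.

1. Extend the on-policy fit to other actions and to certain auxiliary rewards.
2. Imitate any policy by one that covers it and is effectively of the form (2).
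3. Bound the number of rounds using the rank test.
4. Show that a consistent, nearly optimal candidate always exists, and sum over rounds.

Throughout, let
$$\epsilon=\max\{\sqrt{\varepsilon_{\rm on}},1/T\},\quad L=\lceil2\log_2(8\tau BT)\rceil,\quad G=24\tau L^3,\quad Z=|\mathcal A|+(60\tau DG)^2.$$
Define the seminorms
$$\|q\|^2_{\pi,\pi'}=\mathbb E_{s\sim d^\pi}\operatorname{Var}_{a\sim\pi'(\cdot|s)}q(s,a),\qquad \|q\|_\pi=\|q\|_{\pi,\pi}.$$
They ignore functions of the state alone, and $\|A_v^\pi-\phi^\top w\|_\pi=\|A^\pi_v-w^\top\psi^\pi\|_{L^2(\nu^\pi)}$.

**Step 1. Extrapolation.** Policies near $\pi$ also satisfy (4). Extrapolating their fits back to $\pi$ gives a fit for the advantage and for its derivative in the policy, with no loss in the exponent of $\epsilon$.

**Lemma 1 (*Extrapolation*).** *Let $\pi,\pi'\in\Pi$, $m\le D$, and $y(s)=A^\pi_{u_m}(s,\pi')$.*

*(a) Some $w$ with $\|w\|\le2B$ satisfies $\|A^\pi_{u_m}-\phi^\top w\|_{\pi,\pi'}\le G\epsilon$.*

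*(b) Some $w'$ with $\|w'\|\le GB$ satisfies $\|A^\pi_y-\phi^\top w'\|_\pi\le G\epsilon$.*

**Step 2. Imitation.** We apply (4) to an auxiliary policy that is never executed.

**Lemma 2 (*Imitation*).** *For every $\bar\pi\in\Pi$ there are $\pi\in\Pi$ and $\theta$ with $\|\theta\|\le5DGBT$ such that:*

*(a) $\|\mathbb J^\pi-\mathbb J^{\bar\pi}\|_\infty\le Z\epsilon$;*

*(b) $\mathbb E_{\nu^{\bar\pi}}|e|\le24\tau\sqrt Z\,\|e\|_{L^2(\nu^\pi)}$ for every function $e$;*

*(c) $\mathbb E_{s\sim d^{\bar\pi}}|A^\pi_{u_m}(s,\pi_\theta)|\le2Z\epsilon$ for every $m$.*

Part (b) makes fits for $\pi$ valid under $\bar\pi$, which removes obstacle (i). Part (c) lets $\pi_\theta$ stand in for $\pi$ in the Bellman test, which removes obstacle (ii).

The policy $\pi$ is a fixed point. It follows $\pi_\theta$, but reverts to $\bar\pi$ at states it visits too rarely. The parameter $\theta$ is fitted to a reward that pays for visiting those states, in proportion to how much the action matters there. Lemma 1(b) shows that this reward has a good fit.

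**Step 3. Counting rounds.** The rank test removes obstacle (iii). The following bound is deterministic and uses no property of the MDP.

**Lemma 3 (*Number of rounds*).** *Each pair $(\alpha,\beta)$ has at most $K=\mathcal O(Dd^3\log^3(dT))$ completed rounds.*

**Step 4. Optimism and summation.** Let $\Lambda=\mathcal O(\tau\sqrt{d\log(DT)})$ be the sampling constant of Lemma 6. Let $\alpha_*$ and $\beta_*$ be the smallest integer powers of two with
$$\alpha_*\ge48\kappa K^{3/2}Z\epsilon,\qquad\beta_*\ge6\kappa B\Lambda.$$
We may assume
$$\alpha_*\le1,\qquad\beta_*\le T,\qquad5DGB\le T.\tag{5}$$
Otherwise the hidden factor can be chosen so that $\mathcal E_T\ge6$, and the theorem follows from (1) and $U^*-U\le2$.

**Lemma 4 (*Optimism*).** *On the event of Lemma 6, at the start of every round there is a consistent candidate with pair $(\alpha_*,\beta_*)$ and $U(V)\ge U^*-\alpha_*$.*

We prove this by imitating a mixture of an optimal policy and the past policies. Each past policy is weighted inversely to the margin at which it was refuted. Poor policies get little weight, but their tests are correspondingly loose. Combining Lemmas 3 and 4 with the penalty in (3) proves the theorem (Appendix F).

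## 7 Conclusions

On-policy accuracy of fixed linear features, for every stationary policy, is enough for sample-efficient global optimization. This holds for concave objectives and constraints, with optimal exponents in $T$ and in the approximation error. It remains open whether the same guarantee can be attained in polynomial time. We also do not know whether uniform mixing, or the factor $|\mathcal A|$ in the error floor, can be removed.

## A Pseudocode

**Algorithm 1: Rank-Tested Optimistic Policy Search**

*Input:* $\phi,f,g,\delta,T$. All classes $\mathcal C(\alpha,\beta,\ell)$ start empty.

For $k=1,2,\dots$, stopping as soon as $T$ actions have been taken:

1. Select a consistent candidate maximizing (3). If none exists, act uniformly until time $T$.
2. Run $\pi_{\theta_k}$ until the first $\ell\in\{1,2,4,\dots\}$ with $\|\hat{\mathbb J}_k-V_k\|_\infty>\alpha_k+\beta_k/\sqrt\ell$.
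3. Store $\theta_k$, $\hat{\mathbb J}_k$ and $\hat\Phi_k(\cdot)$, and add $k$ to $\mathcal C(\alpha_k,\beta_k,\ell)$.

## B Proof of Lemma 1: Analysis of nearby policies

Put $x_1=1/(2\tau L)$, $x_0=x_1/(4L^2)$ and $I=[x_0,x_1]$. Then $G=3/x_0$, and $6\tau x_1\le1/2$ because $L\ge6$. Let $\pi_x=(1-x)\pi+x\pi'$.

**A power series.** Define $F_0=A^\pi_{u_m}$, $y_k(s)=F_k(s,\pi')$ and $F_{k+1}=A^\pi_{y_k}$. In particular, $F_1=A_y^\pi$. Lemma 5(ii) gives $\|F_k\|_\infty\le(6\tau)^{k+1}$. Hence $S_x=\sum_{k\ge0}x^kF_k$ converges for $x\in I$, and its truncation $p(x)=\sum_{k\le L}x^kF_k$ satisfies
$$\|S_x-p(x)\|_\infty\le6\tau2^{-L}\le\epsilon.$$

By linearity, $S_x=A_v^\pi$ for the reward $v(s,a)=u_m(s,a)+xS_x(s,\pi')$. Thus $S_x(s,a)-xS_x(s,\pi')$ has the form $u_m-J+Ph-h$. Its mean under $\pi_x(\cdot|s)$ is zero, because $S_x(s,\pi)=0$. By Lemma 5(ii), it equals $A^{\pi_x}_{u_m}$. So $S_x$ and $A^{\pi_x}_{u_m}$ differ by a function of the state.

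**Changing the state distribution.** For $x\in I$, let $w_x$ attain the minimum in (4) for $\pi_x$. Set $q_x=S_x-\phi^\top w_x$ and $\sigma(s)=\operatorname{Var}_{\pi_x}q_x(s,\cdot)$. Then $\mathbb E_{d^{\pi_x}}\sigma\le\epsilon^2$ and $0\le\sigma\le(8\tau B)^2$.

Entrywise, $P_{\pi_x}^{\tau L}\ge(1-x)^{\tau L}P_\pi^{\tau L}\ge\frac12P_\pi^{\tau L}$. Stationarity and Lemma 5(i) give
$$\epsilon^2\ge d^{\pi_x}P_{\pi_x}^{\tau L}\sigma\ge\tfrac12\big(\mathbb E_{d^\pi}\sigma-2^{-L}(8\tau B)^2\big).$$
Therefore $\mathbb E_{d^\pi}\sigma\le3\epsilon^2$. Since $\operatorname{Var}_{\pi_x}\ge(1-x)\operatorname{Var}_\pi+x\operatorname{Var}_{\pi'}$, we get $\|q_x\|_\pi\le2\epsilon$ and $\|q_x\|_{\pi,\pi'}\le2\epsilon/\sqrt{x_0}$. Adding the truncation error gives, for all $x\in I$,
$$\|p(x)-\phi^\top w_x\|_\pi\le3\epsilon,\qquad\|p(x)-\phi^\top w_x\|_{\pi,\pi'}\le3\epsilon/\sqrt{x_0}.\tag{6}$$

**Extrapolating to zero.** Markov's inequality [23] states that a real polynomial $\varphi$ of degree at most $L$ satisfies
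$$\max_{[0,x_1]}|\varphi'|\le\frac{2L^2}{x_1}\max_{[0,x_1]}|\varphi|=\frac1{2x_0}\max_{[0,x_1]}|\varphi|.$$
Every point of $[0,x_1]$ is within $x_0$ of $I$, so $\max_{[0,x_1]}|\varphi|\le2\max_I|\varphi|$. Hence
$$|\varphi(0)|\le2\max_I|\varphi|,\qquad|\varphi'(0)|\le x_0^{-1}\max_I|\varphi|.$$

By finite-dimensional separation, the functionals $\varphi\mapsto\varphi(0)/2$ and $\varphi\mapsto x_0\varphi'(0)$ lie in the compact convex hull of the signed evaluations at points of $I$. So there are finitely many nodes $\xi_j\in I$ and coefficients with $\sum_j|a_j|\le2$ and $\sum_j|a_j'|\le1/x_0$ such that
$$F_0=p(0)=\sum_ja_jp(\xi_j),\qquad F_1=p'(0)=\sum_ja'_jp(\xi_j).$$
Take $w=\sum_ja_jw_{\xi_j}$ and $w'=\sum_ja_j'w_{\xi_j}$. Their norms are at most $2B$ and $B/x_0$. By (6), their errors are at most $6\epsilon/\sqrt{x_0}\le G\epsilon$ and $3\epsilon/x_0=G\epsilon$, respectively. ∎

## C Proof of Lemma 2: Analysis of the imitating policy

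Write $\bar d=d^{\bar\pi}$ and $\bar\nu=\nu^{\bar\pi}$.

**Construction.** For $\pi\in\Pi$, define
$$\omega(s)=\operatorname{clip}_{[0,1]}\Big(2-\frac{4d^\pi(s)}{\bar d(s)}\Big),\qquad\lambda_m=\operatorname{clip}_{[-1,1]}\Big(\frac{J^{\bar\pi}_{u_m}-J^\pi_{u_m}}\epsilon\Big),$$
with $\omega(s)=0$ if $\bar d(s)=0$. Then
$$\omega(s)>0\ \Rightarrow\ d^\pi(s)\le\bar d(s)/2,\qquad\omega(s)<1\ \Rightarrow\ \bar d(s)\le4d^\pi(s).\tag{7}$$
Let $R_m(s)=\max_aA^\pi_{u_m}(s,a)-\min_aA^\pi_{u_m}(s,a)$, and define the reward
$$v(s,a)=\sum_{m=1}^D\big(\lambda_mu_m(s,a)+\omega(s)R_m(s)\big).$$

Fix $m$. Let $\pi^+$ play a maximizer of $A^\pi_{u_m}(s,\cdot)$ with probability $\omega(s)$ and follow $\pi$ otherwise. Define $\pi^-$ in the same way with a minimizer. Then
$$\omega(s)R_m(s)=A^\pi_{u_m}(s,\pi^+)-A^\pi_{u_m}(s,\pi^-).$$
By (4), Lemma 1(b) and linearity, $A_v^\pi$ therefore has a fit of norm at most $3DGB$ and $\|\cdot\|_\pi$-error at most $3DG\epsilon$.

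Let $w$ be the unique minimizer of $\|A^\pi_v-\phi^\top w\|_\pi^2+(\epsilon/B)^2\|w\|^2$. Comparison with the preceding fit gives
$$\|A_v^\pi-\phi^\top w\|_\pi\le5DG\epsilon,\qquad\|w\|\le5DGB.\tag{8}$$
Set $\theta=w/\epsilon$, so that $\|\theta\|\le5DGBT$.

The objects $\omega,\lambda,v,w$ and $\pi_\theta$ depend continuously on $\pi$, by Lemma 5(ii) and (16). The set $\Pi$ is compact and convex. Brouwer's theorem therefore gives a policy satisfying
$$\pi(\cdot|s)=(1-\omega(s))\,\pi_\theta(\cdot|s)+\omega(s)\,\bar\pi(\cdot|s)\quad\text{for all }s.\tag{9}$$
Fix this policy. Note that $\bar\pi-\pi=(1-\omega)(\bar\pi-\pi_\theta)$, and put
$$X=\mathbb E_{s\sim\bar d}\Big[(1-\omega(s))\sum_a\frac{\bar\pi(a|s)}{\pi_\theta(a|s)}\Big].$$

**Change of measure.** Let $e\ge0$ and $A=A^\pi_e$. By Lemma 5(iii) and $A(s,\pi)=0$,
$$\mathbb E_{\bar\nu}e-\mathbb E_{\nu^\pi}e=\mathbb E_{\bar d}\big[(1-\omega)\big(A(s,\bar\pi)-A(s,\pi_\theta)\big)\big].$$
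At each state, the Cauchy–Schwarz inequality gives
$$\big(A(s,\bar\pi)-A(s,\pi_\theta)\big)^2\le\Big(\sum_a\frac{\bar\pi^2}{\pi_\theta}\Big)\operatorname{Var}_{\pi_\theta}A\le\Big(\sum_a\frac{\bar\pi}{\pi_\theta}\Big)\sum_a\pi_\theta A^2.$$
By (7) and (9), $\bar d\,(1-\omega)\pi_\theta\le4\nu^\pi$. A second application of Cauchy–Schwarz bounds the difference of expectations by $2\sqrt X\|A\|_{L^2(\nu^\pi)}$. With Lemma 5(iv), we obtain for every function $e$
$$\mathbb E_{\bar\nu}|e|\le(1+16\tau\sqrt X)\,\|e\|_{L^2(\nu^\pi)}.\tag{10}$$

**A self-bounding inequality.** Let $Y=J_v^{\bar\pi}-J_v^\pi$. The definition of $\lambda$ and (7) give
$$Y\ge\big[\|\mathbb J^{\bar\pi}-\mathbb J^\pi\|_\infty-\epsilon\big]_++\frac12\sum_m\mathbb E_{\bar d}[\omega R_m]\ge0.\tag{11}$$

For an upper bound, write $Y=\mathbb E_{\bar\nu}[w^\top\psi^\pi]+\mathbb E_{\bar\nu}e$, where $e=A_v^\pi-w^\top\psi^\pi$. By (2), $\phi^\top w=\epsilon(z_\theta-1/\pi_\theta)$. Hence
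$$\mathbb E_{\bar\nu}[w^\top\psi^\pi]=\epsilon\,\mathbb E_{\bar d}\Big[(1-\omega)\Big(|\mathcal A|-\sum_a\frac{\bar\pi}{\pi_\theta}\Big)\Big]\le\epsilon(|\mathcal A|-X).$$
Bounding $\mathbb E_{\bar\nu}e$ by (8) and (10) yields
$$Y/\epsilon+X\le|\mathcal A|+5DG+80\tau DG\sqrt X.$$
The last term is at most $X/2+3200(\tau DG)^2$. Therefore
$$Y/\epsilon+X/2\le Z-1.\tag{12}$$

Part (a) follows from (11) and (12). Since $Y\ge0$, we have $X\le2Z$, and (10) gives (b). Finally, (9) implies $|A^\pi_{u_m}(s,\pi_\theta)|\le\omega(s)R_m(s)$, so (11) and (12) give (c). ∎

## D Proof of Lemma 3: Analysis of the rank test

Let $p=\lceil d\log_2(\kappa\sqrt T)\rceil$. Let $b$ be the least positive integer with $b\ge5d^2\log_2(5\kappa\sqrt{bT})$. Then $pb=\mathcal O(d^3\log^2(dT))$.

We show that a class $\mathcal C(\alpha,\beta,\ell)$ cannot contain $pb$ rounds refuted in the same coordinate. The lemma then follows with $K=Dpb(1+\log_2T)$.

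Suppose it does. Number these rounds chronologically and suppress the coordinate index. Write $\Delta=\Delta(\ell)$ and $\zeta=\Delta/\kappa$, so that $\beta/(\kappa\sqrt T)\le\zeta\le2\beta/\kappa$. Define
$$E_{ij}=V_j-\hat{\mathbb J}_i+\hat\Phi_i(\theta_j)^\top w_j,$$
where $(\theta_j,V_j,w_j)$ comes from the candidate of round $j$. The Bellman test, the stopping rule and $\|\hat\Phi_i\|\le2$ give, respectively,
$$|E_{ij}|\le\zeta\ \ (i<j),\qquad|E_{jj}|>\Delta,\qquad|E_{ij}|\le4\beta.\tag{13}$$

**Some diagonal block of $E$ has low approximate rank.** Divide the rounds into $p$ consecutive blocks of length $b$. Apply Lemma 7 to the corresponding sets of vectors $w_j$. We obtain a block $\mathcal I$ and vectors $z_1,\dots,z_d$ such that
$$w_j=\sum_la_{jl}z_l,\qquad|a_{jl}|\le2\qquad(j\in\mathcal I).$$
Each $z_l$ either has norm $\zeta$ or equals $w_k$ for a round $k$ after the block.

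In both cases, the matrix $(\hat\Phi_i(\theta_j)^\top z_l)_{i,j\in\mathcal I}$ is entrywise within $2\zeta$ of a matrix of rank at most $d+2$. In the first case, use the zero matrix. In the second, use the rank test passed in round $k$.

Scale column $j$ of the $l$-th matrix by $a_{jl}$, sum over $l$, and add $V_j-\hat{\mathbb J}_i$. This shows that $(E_{ij})_{i,j\in\mathcal I}$ is entrywise within $4d\zeta$ of a matrix $\tilde E$ of rank at most $d(d+2)+2\le5d^2$.

**This contradicts the triangular structure.** The columns of $\tilde E$ have norm at most $5\beta\sqrt b$. Apply Lemma 7 in the column space, with one column per set. Some column $j$ is a combination of at most $5d^2$ vectors, with coefficients bounded by $2$. Each of these vectors is a later column or has norm $\zeta$, so by (13) its $j$-th entry is at most $5d\zeta$ in absolute value. Thus
$$|E_{jj}|\le50d^3\zeta+4d\zeta<\kappa\zeta=\Delta,$$
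contradicting (13). ∎

## E Proof of Lemma 4: Analysis of optimism

Work on the event of Lemma 6. A round of length $\ell\ge2$, completed or not, passed a check after at least $\ell/2$ steps. Hence
$$\|\mathbb J^{\pi_k}-V_k\|_\infty\le\alpha_k+(\beta_k+\Lambda)\sqrt{2/\ell}.\tag{14}$$
This also holds for $\ell=1$, because the left side is at most $2$.

We use induction over rounds. Relabel the completed rounds with pair $(\alpha_*,\beta_*)$ as $1,\dots,n$, where $n\le K$. Let $\ell_i$ be their lengths and $\Delta_i=\alpha_*+\beta_*/\sqrt{\ell_i}$. The induction hypothesis and (3) give $U(V_i)\ge U^*-\alpha_*$. By (14) and $\Lambda\le\beta_*$,
$$U^*-U(\mathbb J^{\pi_i})\le3\Delta_i.$$

**The candidate.** Let $\pi^*$ attain $U^*$, and set
$$\mu_i=\frac{\alpha_*}{6K\Delta_i},\qquad\bar\nu=\Big(1-\sum_i\mu_i\Big)\nu^{\pi^*}+\sum_i\mu_i\nu^{\pi_i}.$$
Since $\sum_i\mu_i\le1/6$, Lemma 5(v) gives a policy $\bar\pi$ with $\nu^{\bar\pi}=\bar\nu$. By concavity,
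$$U(\mathbb J^{\bar\pi})\ge U^*-3\sum_i\mu_i\Delta_i\ge U^*-\alpha_*/2.$$

Take $\pi$ and $\theta$ from Lemma 2, and put $V=\mathbb J^\pi$. Then $U(V)\ge U^*-\alpha_*/2-Z\epsilon\ge U^*-\alpha_*$. Let $\pi'$ be the statewise average of $\pi_\theta,\pi_1,\dots,\pi_n$, and take $w_m$ from Lemma 1(a) for $(\pi,\pi')$. By (5) and $2B\le\beta_*$, these choices form a candidate. It remains to check the tests.

Fix $m$ and write $A=A^\pi_{u_m}$. Since $\mu_i\nu^{\pi_i}\le\bar\nu$ and $24\tau G\sqrt Z\le Z/2$, Lemma 2(b) gives
$$\|e\|_{L^2(\nu^\pi)}\le G\epsilon\quad\Longrightarrow\quad\mathbb E_{\nu^{\pi_i}}|e|\le\frac{Z\epsilon}{2\mu_i}.\tag{15}$$

Let $q=A-\phi^\top w_m$. Each of the $n+1$ policies averaged in $\pi'$ is pointwise at most $(n+1)\pi'$. Hence the means of $q(s,\cdot)$ under any two of them differ by at most $2\sqrt{(n+1)\operatorname{Var}_{\pi'}q(s,\cdot)}$.

Apply (15) to $e=\sqrt{\operatorname{Var}_{\pi'}q}$, and use $\mathbb E_{d^{\pi_i}}A(s,\pi_i)=J^{\pi_i}_{u_m}-V_m$. For every $\vartheta\in\{\theta,\theta_1,\dots,\theta_n\}$, we get
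$$\Big|\Phi_i(\vartheta)^\top w_m-\big(J^{\pi_i}_{u_m}-V_m\big)+\mathbb E_{d^{\pi_i}}A(s,\pi_\vartheta)\Big|\le\frac{\sqrt{K+1}\,Z\epsilon}{\mu_i}.\tag{$*$}$$
Here $\Phi_i$ is the population version of $\hat\Phi_i$, defined in Lemma 6.

**Bellman test.** Take $\vartheta=\theta$ in $(*)$. Lemma 2(c) gives $|\mathbb E_{d^{\pi_i}}A(s,\pi_\theta)|\le2Z\epsilon/\mu_i$. The population residual in row $i$ is therefore at most $4\sqrt KZ\epsilon/\mu_i$.

**Rank test.** Let $y_j(s)=A(s,\pi_j)$, and let $w_j'$ be the fit of $A^\pi_{y_j}$ from Lemma 1(b). By Lemma 5(iii) and (15),
$$\Big|\mathbb E_{d^{\pi_i}}y_j-J^\pi_{y_j}-\big(\mathbb E_{\nu^{\pi_i}}\psi^\pi\big)^\top w_j'\Big|\le\frac{Z\epsilon}{2\mu_i}.$$
Together with $(*)$, this places $\Phi_i(\theta_j)^\top w_m$ within $4\sqrt KZ\epsilon/\mu_i$ of
$$\big(J^{\pi_i}_{u_m}-V_m\big)-J^\pi_{y_j}-\big(\mathbb E_{\nu^{\pi_i}}\psi^\pi\big)^\top w_j'.$$
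As a matrix in $(i,j)$, this expression has rank at most $d+2$. So does its restriction to any class.

**Tolerances.** In both tests, the population error in row $i$ is at most
$$\frac{4\sqrt KZ\epsilon}{\mu_i}=\frac{24K^{3/2}Z\epsilon}{\alpha_*}\,\Delta_i\le\frac{\Delta_i}{2\kappa}.$$
By Lemma 6, sampling adds at most $(1+2B)\Lambda/\sqrt{\ell_i}\le\Delta_i/(2\kappa)$. That lemma is uniform in $\theta$ and bounds a vector norm, so it applies although the candidate depends on the data. Both tests pass. ∎

## F Proof of Theorem 1

Work on the event of Lemma 6. Consider a round $k$ with length $\ell$ and pair $(\alpha,\beta)$. Lemma 4 and (3) give
$$U(V_k)-\alpha-\beta^2/\sqrt T\ge U^*-2\alpha_*-\beta_*^2/\sqrt T.$$
Combining this with (14),
$$\ell\big(U^*-U(\mathbb J^{\pi_k})\big)\le\ell\Big(2\alpha_*+\frac{\beta_*^2}{\sqrt T}\Big)+\Lambda\sqrt{2\ell}+\Big(\beta\sqrt{2\ell}-\frac{\beta^2\ell}{\sqrt T}\Big).$$
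The last bracket is a concave quadratic in $\beta\sqrt\ell$ with maximum $\sqrt T/2$. Since $\Lambda\ge1$, the last two terms total at most $2\Lambda\sqrt T$.

By Lemma 3, there are at most $K'=K(1+\log_2T)^2+1$ rounds. Summing over them,
$$\frac1T\sum_{t=1}^T\big(U^*-U(\mathbb J^{\pi_{(t)}})\big)\le2\alpha_*+\frac{\beta_*^2+2\Lambda K'}{\sqrt T}.$$
The three quantities on the right satisfy
$$\alpha_*=\tilde{\mathcal O}\big(D^{3/2}d^{15/2}(|\mathcal A|+D^2\tau^4)\epsilon\big),\qquad\beta_*^2=\tilde{\mathcal O}(d^7B^2\tau^2),\qquad\Lambda K'=\tilde{\mathcal O}(Dd^{7/2}\tau).$$
Applying (1) to each summand completes the proof. ∎

## G Proofs of Proposition 1 and Theorem 2

Both constructions have actions $\pm1$ and use the restarts of Remark 1. Between restarts, the states $\top$ and $\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. In this appendix, $Q^\pi$ and $V^\pi$ denote discounted values of the chain without restarts. Unspecified features are zero.

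### Proof of Proposition 1

The states are $0,\dots,n$, the set $\mathcal X$, and $\top,\bot$. The chain restarts at $0$ with probability $1/n$, so $\gamma=1-1/n$. Action $a$ at state $i$ leads to $i+a$, where $-1$ means $\top$ and $n+1$ means a uniform element of $\mathcal X$.

A member of the family is indexed by $\xi\in\{\pm1\}^{\mathcal X}$. At $x\in\mathcal X$, action $\xi(x)$ leads to $n$ and the other action leads to $\bot$. Set $\phi(i,a)=a\,e_i$.

These features fit every advantage exactly outside $\mathcal X$, with $\|w\|\le n^2$. Let $\mathcal G(i,j)$ be the expected discounted number of visits to $j$ from $i$. We have
$$d^\pi(\mathcal X)\le d^\pi(n)=\mathcal G(0,n)/n,\qquad V^\pi(n)\le n\min\{1,\mathcal G(n,0)\}.$$
The error in (4) is therefore at most $d^\pi(\mathcal X)V^\pi(n)^2\le n\,\mathcal G(0,n)\mathcal G(n,0)$.

By continuity, we may assume that all action probabilities are positive. Merge $\mathcal X$ into one state and replace moves to $\top$ or $\bot$ by self-loops. This can only increase $\mathcal G(0,n)$ and $\mathcal G(n,0)$. The result is a birth-and-death chain $\tilde P$, which is reversible with respect to some $\varrho$. For such a chain, Carne's inequality [24] states that
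$$\tilde P^t(i,j)\le2\sqrt{\varrho(j)/\varrho(i)}\;e^{-|i-j|^2/(2t)}.$$
The factors involving $\varrho$ cancel in the product $\mathcal G(0,n)\mathcal G(n,0)$. Since $t/(2n)+n^2/(2t)\ge\sqrt n$,
$$\mathcal G(0,n)\mathcal G(n,0)\le\Big(\sum_{t\ge1}2e^{-t/n-n^2/(2t)}\Big)^2\le16n^2e^{-2\sqrt n}.$$
This proves the bound on $\varepsilon_{\rm on}$.

The policy that always plays $+1$ has $d^\pi(\mathcal X)\ge\gamma^{n+1}/n\ge1/(8n)$. At $x\in\mathcal X$, the optimal action values differ by $n\gamma^{n+2}\ge n/16$ in favor of $\xi(x)$. A fit with error below $n/32$ must reproduce this sign. If it does so for every $\xi$, then homogeneous halfspaces shatter the $|\mathcal X|$ feature differences, so the dimension is at least $|\mathcal X|$. ∎

### Proof of Theorem 2

A member is indexed by $\xi\in\{\pm1\}^n$. The chain restarts with probability $1/H$ at the root of a binary tree with $n$ decision levels. The action sequence $\xi$ leads to a lock, and every other sequence of $n$ actions leads to $\bot$.

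The lock consists of states $(h,j)\in[n]^2$ in a fixed order, followed by $\top$. At $(h,j)$, action $\xi_h$ advances and the other action leads to $\bot$.

Let $p_k$ be the probability that $\pi$ plays correctly at the $k$-th of the $H$ states on the rewarding path, and put $p_\pi=\prod_kp_k$. Then $J_r^\pi=(1-1/H)^Hp_\pi\in[p_\pi/4,p_\pi]$. The correct action at the $k$-th state has value $Q_k\le H\prod_{k'>k}p_{k'}$. Every other action in the tree or lock has value zero. The $k$-th state has stationary probability at most $\prod_{k'<k}p_{k'}$, so
$$\|A^\pi_r\|^2_\pi\le H^3p_\pi.$$

**Lower bound.** Draw $\xi$ uniformly. Couple the run with a run in the MDP where every leaf leads to $\bot$. The runs differ with probability at most $T2^{-n}$. In the second run, the policies are independent of $\xi$, so $\mathbb E\,p_{\pi_{(t)}}\le2^{-n}$. The claimed bound holds on average over $\xi$, and hence for some $\xi$.

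**Part (a).** Use the features $a\,e_{hj}/\sqrt n$ at lock state $(h,j)$, and $a\sum_je_{hj}/\sqrt n$ at every node of tree level $h$. Let $\sigma$ be the logistic function and $z_{hj}=2\xi_h\theta_{hj}/\sqrt n$. The log-linear policy plays $\xi_h$ with probability $\sigma(z_{hj})$ in the lock and $\sigma(\sum_jz_{hj})$ in the tree. It approaches optimality as all $z_{hj}\to\infty$.

Suppose $\sum_jz_{hj}\le n$ for some $h$. Log-concavity of $\sigma$ gives $p_\pi\le\sigma(1)^n\le(3/4)^n$, and $w=0$ suffices.

Otherwise, every tree node has an action of probability at least $1-e^{-n}$. Choose $w$ to fit the lock exactly, so that $\|w\|\le n^{3/2}H/2\le H^2$. At a tree node, the residuals of the two actions differ by at most $3H^2$. Their variance is thus at most $9H^4e^{-n}$.

**Part (b).** Given $\pi$, let $\hat\xi_h$ be an action whose average probability over the lock states $(h,1),\dots,(h,n)$ is at least $1/2$, with ties resolved as $+1$. Set $\phi^\pi(s,a)=a\,e_k$ if $s$ is the $k$-th state on the rewarding path of member $\hat\xi$. These features do not depend on $\xi$.

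If $\hat\xi=\xi$, there is an exact fit. Otherwise, the AM–GM inequality shows that $\pi$ passes the lock with probability at most $2^{-n}$. All action values in the tree then lie in $[0,H2^{-n}]$. Fit the lock exactly and set the tree weights to zero. In both cases $\|w\|\le H^2$. ∎

**The error floor in Remark 5.** Let $\varepsilon_{\rm on}\le1$. In the same family, take $n=\lceil\log_2(16T)\rceil$ and $\phi=0$, and multiply the reward by $\sqrt{\varepsilon_{\rm on}}/H$. Then $|A_r^\pi|\le\sqrt{\varepsilon_{\rm on}}$, so (4) holds. Every algorithm has expected gap at least $\sqrt{\varepsilon_{\rm on}}/(8H)$ on some member, where $H=\mathcal O(\log^2T)$.

## H Technical lemmas

**Lemma 5 (Consequences of mixing).** *Let $\pi,\pi'\in\Pi$ and $v:\mathcal S\times\mathcal A\to\mathbb R$.*

*(i) After $t$ steps of $P_\pi$, any two initial laws are within $2^{-\lfloor t/\tau\rfloor}$ in total variation.*

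*(ii) The span of $h_v^\pi$ is at most $4\tau\|v\|_\infty$. Both $|A_v^\pi|$ and its range over actions are at most $6\tau\|v\|_\infty$. The function $A_v^\pi$ is the only function of the form $v-J+Ph-h$ with zero $\pi$-mean at every state. It is linear in $v$ and continuous in $(\pi,v)$, and $d^\pi$ is continuous in $\pi$.*

*(iii) $J_v^{\pi'}-J_v^\pi=\mathbb E_{\nu^{\pi'}}A_v^\pi$.*

*(iv) $\|A_v^\pi\|_{L^2(\nu^\pi)}\le8\tau\|v\|_{L^2(\nu^\pi)}$.*

*(v) The set $\{\nu^\pi:\pi\in\Pi\}$ is convex.*

*Proof.* (i) The contraction coefficient of $P_\pi^\tau$ is at most $1/2$, and these coefficients are submultiplicative. In particular, $d^\pi$ is unique.

(ii) Summing (i) gives the bounds. Continuity follows from locally uniform convergence of the defining limits. If $P_\pi h-h$ is constant, averaging under $d^\pi$ shows that the constant is zero, and (i) then shows that $h$ is constant. This proves uniqueness.

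(iii) Stationarity gives $\mathbb E_{\nu^{\pi'}}[Ph-h]=0$.

(iv) Let $\mathsf K$ be the state-action kernel of $\pi$. Then $A^\pi_v$ is obtained from $\sum_{k\ge0}(\mathsf K^kv-J_v^\pi)$ by centering over actions, which does not increase the $L^2(\nu^\pi)$ norm. For $k\ge1$, put $\delta_k=2^{-\lfloor(k-1)/\tau\rfloor}$. Cauchy–Schwarz with respect to $|\mathsf K^k(x,\cdot)-\nu^\pi|$ gives
$$\big(\mathsf K^kv(x)-J_v^\pi\big)^2\le2\delta_k\big(\mathsf K^kv^2(x)+\mathbb E_{\nu^\pi}v^2\big).$$
So the $k$-th term has norm at most $2\sqrt{\delta_k}\|v\|_{L^2(\nu^\pi)}$. The term $k=0$ has norm at most $\|v\|_{L^2(\nu^\pi)}$, and $1+2\tau/(1-2^{-1/2})\le8\tau$.

(v) A mixture $\bar\nu$ satisfies the stationarity equations. Its state marginal is therefore the unique stationary distribution of the policy $\bar\pi(a|s)\propto\bar\nu(s,a)$, defined arbitrarily at states of mass zero. ∎

**Lemma 6 (Concentration).** *Let $\Phi_k(\theta)=\mathbb E_{d^{\pi_k}}[\phi(s,\pi_k)-\phi(s,\pi_\theta)]$. There is $\Lambda=\mathcal O(\tau\sqrt{d\log(DT)})$, with $\Lambda\ge1$, for which the following holds with probability at least $1-1/T$. At every check, after $\ell$ steps of any round $k$,*
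$$\|\hat{\mathbb J}_k-\mathbb J^{\pi_k}\|_\infty\le\frac\Lambda{\sqrt\ell},\qquad\sup_{\|\theta\|\le T^2}\|\hat\Phi_k(\theta)-\Phi_k(\theta)\|\le\frac\Lambda{\sqrt\ell}.$$

*Proof.* Let $p=\pi_\theta(\cdot|s)$ and $p'=\pi_{\theta'}(\cdot|s)$. By Cauchy–Schwarz and (2),
$$\|p-p'\|_1^2\le\sum_a\frac{(p_a-p'_a)^2}{p_ap'_a}=\sum_a(p_a-p_a')\,\phi(s,a)^\top(\theta-\theta').$$
Hence
$$\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le\|\theta-\theta'\|.\tag{16}$$

Condition on the history at the start of round $k$, and imagine that $\pi_k$ is run forever. Fix $v$ with $\|v\|_\infty\le1$ and let $h=h_v^{\pi_k}$. The variables $v(s_t,a_t)-J_v^{\pi_k}+h(s_{t+1})-h(s_t)$ are martingale differences with conditional range at most $6\tau$. By the Azuma–Hoeffding inequality, with probability at least $1-\eta$, the average of $v$ over $\ell$ steps is within $\tau(4+5\sqrt{\log(2/\eta)})/\sqrt\ell$ of $J_v^{\pi_k}$.

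Apply this to each $u_m$ and to $v(s)=\frac12z^\top[\phi(s,\pi_k)-\phi(s,\pi_\theta)]$. Here $z$ ranges over a $1/2$-net of the unit sphere, and $\theta$ over a $1/T$-net of the ball of radius $T^2$. The nets have at most $5^d$ and $(3T^3)^d$ points. Take a union bound over these functions and over $k,\ell\le T$, and use (16) to pass to all $\theta$. ∎

**Lemma 7 (Volume argument, after [21]).** *Let $\mathcal X_1,\dots,\mathcal X_p$ be finite subsets of the ball of radius $R$ in an $r$-dimensional Euclidean space. Let $0<\zeta\le R$ and $p\ge\max\{1,r\log_2(R/\zeta)\}$. Then there are an index $t$ and vectors $z_1,\dots,z_r$, each of norm $\zeta$ or in $\bigcup_{t'>t}\mathcal X_{t'}$, such that every $x\in\mathcal X_t$ equals $\sum_la_lz_l$ with all $|a_l|\le2$.*

*Proof.* The case $r=0$ is trivial. Otherwise, fix an orthonormal basis $e_1,\dots,e_r$. Let $\mathrm{vol}_t$ be the largest absolute determinant of $r$ vectors from $\{\zeta e_1,\dots,\zeta e_r\}\cup\bigcup_{t'>t}\mathcal X_{t'}$. Since $\mathrm{vol}_p=\zeta^r$ and $\mathrm{vol}_0\le R^r$, some $t$ has $\mathrm{vol}_{t-1}\le2\,\mathrm{vol}_t$. Choose $z_1,\dots,z_r$ attaining $\mathrm{vol}_t$. Cramer's rule gives $|a_l|\le\mathrm{vol}_{t-1}/\mathrm{vol}_t\le2$. ∎

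**Lemma 8 (Exact penalty).** *We have $U^*=\delta f^*/3$, and (1) holds.*

*Proof.* Fix $\pi$ and let $x=[-g(\mathbb J^\pi_c)]_+$. Mix $\nu^\pi$ with the occupancy measure of the Slater policy, giving the latter weight $x/(x+\delta)$. By Lemma 5(v) and the concavity of $g$, the mixture belongs to a feasible policy. Its reward vector is within $x/\delta$ of $\mathbb J^\pi_r$, so $f(\mathbb J^\pi_r)\le f^*+x/\delta$. Therefore
$$\delta f^*-3U(\mathbb J^\pi)=\delta\big(f^*-f(\mathbb J^\pi_r)\big)+2x\ge\max\big\{x,\ \delta[f^*-f(\mathbb J^\pi_r)]_+\big\}.$$
The left side vanishes at a constrained optimum, which proves both claims. ∎
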